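\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Multi-Path Linear Program\\ for Verification in Speculative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-path speculative decoding, a draft model proposes $K$ blocks of $L$ tokens, and a verification algorithm returns a prefix of one block and one more token, without changing the distribution of the target model. Thomas, Hidary and Pal characterized what such algorithms can achieve by a linear program (LP) with one constraint for each antichain of prefixes. Their proof applies Gale's supply--demand theorem to a graph of outputs and draft tuples, prunes the resulting inequalities, and changes variables through a telescoping sum. We give a self-contained proof of about one page. A case split identifies the LP variables with acceptance probabilities, which gives necessity. For sufficiency, we select a draft by the rule with the least total squared deficit, and then scan that draft backward with explicit weights. No flow, matching or duality theorem is used. Block verification is a special case of the scan, so the same argument gives its validity, its optimality, and the description of the optimal multi-path algorithm. The proof applies to any joint distribution of the drafts.
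\end{abstract}

\section{Introduction}

A large language model produces text one token at a time, and each token costs a forward pass. Speculative sampling \citep{chen2023,leviathan2023} lowers this cost. A small \emph{draft model} guesses a block of tokens, the large \emph{target model} scores the whole block in one pass, and a \emph{verification algorithm} decides how much of the guess to keep. The decision is randomized so that the text has exactly the target distribution.

With one drafted block, \textbf{block verification (BV)} keeps the most tokens on average among algorithms that see only the probabilities along the block \citep{sun2024}. \citet{thp2026} determined what is possible with $K$ blocks and full knowledge of both models. Their main theorem, the \textbf{multi-path information-agnostic LP} (Theorem 4.3 there), describes all output distributions of valid algorithms. Their single-path LP, the unrestricted optimality of BV, and their description of the optimal multi-path algorithm (Theorems 3.3, 3.4 and 4.6 there) rest on it.

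The only earlier proof that we know is theirs. It treats verification as a transport problem between $K$-tuples of drafts and outputs, and obtains one inequality for every set of outputs from the theorem of \citet{gale1957}. It then discards redundant inequalities using parent sets and minimal sets, which leaves an intermediate LP. Finally, it converts the constraints and the objective to the stated variables by two computations with nested sums.

In this paper, we prove the theorem without the transport problem or the intermediate LP. Beyond elementary probability, we use only that a continuous function on a compact set has a minimum. The proof has three steps, all carried out in Appendix~\ref{app:multi}.
\begin{itemize}
\item \textbf{Budget Identity.} Splitting one event into two cases shows that each LP variable, multiplied by a target probability, is the probability of accepting a prefix. The constraints and the objective can be read off from this.
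\item \textbf{Backward Scan.} A single draft can be verified with any admissible budgets by erasing tokens from its end. The weight entering each prefix equals the weight leaving it, which proves correctness. The largest budgets give BV.
\item \textbf{Least-Squares Path Selection.} Choose among the drafts so as to minimize the squared shortfall of probability, summed over prefixes. The minimal prefixes that fall short form an antichain, and the LP constraint for this one antichain forces it to be empty.
\end{itemize}
Appendices~\ref{app:single} and~\ref{app:opt} deduce the other three theorems, again without importing any earlier result.

\section{Background}

We fix notation, recall BV, and then describe the earlier work that our argument draws on.

\subsection{Single-Path}
\label{sec:bv}

Fix a context, a finite vocabulary $\V$ and a block length $L$. A \emph{word} is a finite sequence of tokens, $\V^{\le k}$ is the set of words of length at most $k$, and a \emph{path} is a word of length $L$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. The word $ux$ is $u$ followed by the token $x$, and $t_+=\max\{t,0\}$.

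Let $p(u)$ be the probability that the target model's continuation begins with $u$. Thus $p(\emptyset)=1$ and $p(ux)=p(u)p(x\mid u)$. We use the same notation for the draft distribution $q$, and for any other distribution $r$ on paths. The LP variables are defined by dividing by $p$, so we take $p>0$, and treat zeros at the end of Appendix~\ref{app:multi}. Draft distributions may have zeros throughout.

\paragraph{Block verification.} Along a path drawn from $r$, \citet[Algorithm 2]{sun2024} set $w(\emptyset)=1$ and
\[
w(ux)=\min\Big\{1,\frac{w(u)p(x\mid u)}{r(x\mid u)}\Big\},\qquad
b_u(x)=\begin{cases}\big(w(u)p(x\mid u)-r(x\mid u)\big)_+,&|u|<L,\\ w(u)p(x\mid u),&|u|=L.\end{cases}
\]
Let $B_u=\sum_x b_u(x)$. Each nonempty prefix $u$ of the path passes an independent test with probability $B_u/(B_u+1-w(u))$, and the empty prefix always passes. BV returns the longest passing prefix $u$, followed by a token drawn in proportion to $b_u$. Our backward scan is this procedure with its weights left free. We use only the definition of BV, and none of its known properties.

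\subsection{Multi-Path}

\paragraph{Transport and selection.} \citet{sun2023} cast verification of several drafted tokens as optimal transport, and \citet{tp2025} compute such transports by convex minimization. The idea of selecting one draft and then verifying it alone is due to \citet{khisti2025} for single tokens, and to \citet{thp2026} for paths. The latter prove this decomposition separately from their LP, whereas we use it to prove the LP. More recently, \citet{weng2026} wrote tree verification as an LP over pairs of outputs and draft trees, and \citet{lin2026} optimized over a different class of couplings.

\paragraph{Allocation and load balancing.} When demands are placed only on full paths, our selection lemma is the finite case of the theorem of \citet{border1991} on symmetric auctions; see \citet{hart2015} for a short proof. Minimizing a convex cost and shifting mass toward underserved locations is a standard device in load balancing \citep{hajek1990}, with a polymatroid counterpart in \citet{fujishige1980}. We apply this device to all prefixes at once.

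\section{Single-Path Information-Agnostic LP}

In this section the draft has an arbitrary distribution $r$. Later, $r$ will be the distribution of a path selected from $K$ drafts. The first two definitions are those of \citet{thp2026}, in our notation.

\begin{definition}[Single-path verification algorithm]
\label{def:single}
A \textbf{single-path verification algorithm} $\Phi$ knows $p$ and $r$, receives a path drawn from $r$, and returns a random nonempty word $W\in\V^{\le L+1}$. It is \textbf{valid} if it has both of the following properties.
\begin{itemize}
\item \textbf{Prefix-matching:} deleting the last token of $W$ leaves a prefix of the draft.
\item \textbf{Target-matching:} if the target model extends $W$ to a word $Z$ of length $L+1$, then $Z$ has distribution $p$.
\end{itemize}
Its \textbf{block efficiency} is $\mathbb{E}|W|$.
\end{definition}

\begin{definition}[Node budgets]
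\label{def:budgets}
The \textbf{node budgets} of an algorithm $\Phi$ with output $W$ are
\[
D_\Phi(u)=1-\sum_{v\preceq u}\frac{\Prob(W=v)}{p(v)},\qquad u\in\V^{\le L+1}.
\]
\end{definition}

Equivalently, $D_\Phi(\emptyset)=1$ and
\begin{equation}
\Prob(W=ux)=\big(D_\Phi(u)-D_\Phi(ux)\big)\,p(ux),
\label{eq:law}
\end{equation}
so the budgets and the output distribution determine each other. The next lemma says what the budgets measure. It concerns only the distribution of $W$, so it holds for any number of drafts.

\begin{lemma}[Budget identity]
\label{lem:budget}
An algorithm $\Phi$ is target-matching if and only if $D_\Phi=0$ on $\V^{L+1}$. In that case, $D_\Phi(u)p(u)=\Prob(u\prec W)$ for every $u$.
\end{lemma}

The event $u\prec W$ says that all of $u$ is accepted. \citet{thp2026} reach this identity through their telescoping computation. In Appendix~\ref{app:multi}, both parts of the lemma come from a single equation.

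We next construct an algorithm with prescribed budgets. A function $D:\V^{\le L+1}\to\mathbb{R}$ satisfies the \textbf{chain constraints} if
\begin{equation}
D(\emptyset)=1,\qquad D(u)\ge D(ux)\quad\forall u\in\V^{\le L},\ x\in\V,\qquad D=0\ \text{ on }\V^{L+1}.
\tag{C}\label{eq:chain}
\end{equation}

\begin{definition}[Backward scan]
Let $D$ satisfy \eqref{eq:chain}, with $Dp\le r$ on $\V^{\le L}$. The \textbf{backward scan} starts with $u$ equal to the drafted path. At $u$, it makes one of the following moves, with probability proportional to its weight:
\begin{itemize}
\item for each $x\in\V$, \textbf{return} $ux$, with weight $\big(D(u)-D(ux)\big)p(ux)$;
\item \textbf{erase} the last token of $u$ and continue, with weight $e(u)=r(u)-D(u)p(u)$.
\end{itemize}
If all weights at $u$ vanish, it returns $ux$ for an arbitrary token $x$.
\end{definition}

The hypotheses make all weights nonnegative, and $e(\emptyset)=0$, so the scan is well defined and always returns a word. We show in Appendix~\ref{app:multi} that the unconditional probability of each move is exactly its weight, which gives the following lemma.

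\begin{lemma}[Scan]
\label{lem:scan}
The backward scan is a valid single-path algorithm whose node budgets are $D$.
\end{lemma}

This leads to Theorems 3.3 and 3.4 of \citet{thp2026}, which we state together and prove in Appendix~\ref{app:single}.

\begin{theorem}
\label{thm:single}
The node budgets of valid single-path algorithms are exactly the functions $D$ that satisfy \eqref{eq:chain} and $Dp\le r$ on $\V^{\le L}$, and the block efficiency is $\sum_{u\in\V^{\le L}}D(u)p(u)$. The pointwise largest such function is given by
\[
D_r(u)=\min_{v\preceq u}\frac{r(v)}{p(v)}\quad\text{on }\V^{\le L},\qquad D_r=0\quad\text{on }\V^{L+1}.
\]
The backward scan for $D_r$ is BV. Hence BV is valid, and no valid single-path algorithm has higher block efficiency.
\end{theorem}

\section{Multi-Path Information-Agnostic LP}

We now allow $K$ drafts, again with the definitions of \citet{thp2026}.

\begin{definition}[$K$-path verification algorithm]
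A \textbf{$K$-path verification algorithm} knows $p$ and $q$, receives $K$ independent paths drawn from $q$, and returns a random nonempty word $W\in\V^{\le L+1}$. Validity, block efficiency and node budgets are as in Definitions~\ref{def:single} and~\ref{def:budgets}, except that prefix-matching asks for a prefix of at least one draft.
\end{definition}

\begin{definition}[Antichains and selection rules]
An \textbf{antichain} is a set $T\subseteq\V^{\le L}$ containing no pair $u\prec v$. A path \textbf{meets} $T$ if it has a prefix in $T$. A \textbf{path selection rule} $\Gamma$ looks at the $K$ drafts and chooses one of them, possibly at random. The distribution of the chosen path is denoted $q^\Gamma$.
\end{definition}

A word has at most one prefix in an antichain $T$. Hence a path drawn from $r$ meets $T$ with probability $\sum_{u\in T}r(u)$, and
\begin{equation}
H(T):=\Prob(\text{some draft meets }T)=1-\Big(1-\sum_{u\in T}q(u)\Big)^K.
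\label{eq:hit}
\end{equation}
No selection rule can send more probability than $H(T)$ through $T$. The next lemma, proved in Appendix~\ref{app:multi}, says that nothing else prevents a rule from meeting given demands.

\begin{lemma}[Selection]
\label{lem:select}
Let $m:\V^{\le L}\to\mathbb{R}$ satisfy $\sum_{u\in T}m(u)\le H(T)$ for every antichain $T$. Then some path selection rule $\Gamma$ has $q^\Gamma\ge m$ on $\V^{\le L}$.
\end{lemma}

The three lemmas give the main theorem, one implication each.

\begin{theorem}[Multi-path LP]
\label{thm:multi}
For $D:\V^{\le L+1}\to\mathbb{R}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $D=D_\Phi$ for a valid $K$-path algorithm $\Phi$.
\item[(ii)] $D$ is feasible in the LP
\begin{align*}
\max\quad&\sum_{u\in\V^{\le L}}D(u)p(u)\\
\text{s.t.}\quad&\eqref{eq:chain}\quad\text{and}\quad\sum_{u\in T}D(u)p(u)\le 1-\Big(1-\sum_{u\in T}q(u)\Big)^K\quad\text{for every antichain }T.
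\end{align*}
\item[(iii)] $D$ satisfies \eqref{eq:chain}, and $Dp\le q^\Gamma$ on $\V^{\le L}$ for some path selection rule $\Gamma$.
\end{enumerate}
In (i), the block efficiency of $\Phi$ is the objective value of $D$. Moreover, a prefix-matching algorithm is valid if and only if its budgets are feasible.
\end{theorem}

The equivalence of (i) and (ii), with the formula for the efficiency, is Theorem 4.3 of \citet{thp2026}. They word it as an equivalence between validity of $\Phi$ and feasibility of $D_\Phi$. Since $D_\Phi$ records only the output distribution, feasibility means that \emph{some} valid algorithm has that distribution, and this is what their proof establishes. The distinction is needed: if $p=q$ is uniform on two tokens, then ignoring the drafts and returning $L+1$ fresh target tokens has feasible budgets, but is not prefix-matching.

We prove that (iii) implies (i) by selecting with $\Gamma$ and then scanning. So every valid algorithm has the same output distribution as a path selection followed by valid single-path verification, which is their Lemma 4.4. Optimizing the two stages gives their Lemma 4.5 and Theorem 4.6, stated next and proved in Appendix~\ref{app:opt}.

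\begin{theorem}
\label{thm:opt}
A distribution $r$ on paths equals $q^\Gamma$ for some rule $\Gamma$ if and only if
\begin{equation}
\sum_{z\in S}r(z)\le 1-\Big(1-\sum_{z\in S}q(z)\Big)^K\qquad\forall S\subseteq\V^L,
\label{eq:border}
\end{equation}
and then the same inequality holds for every antichain $S$. The highest block efficiency of a valid $K$-path algorithm is the maximum, over these $r$, of
\[
F(r)=\sum_{a_{1:i}\in\V^{\le L}}\ \min_{0\le k\le i}\ r(a_{1:k})\,p(a_{k+1:i}\mid a_{1:k}).
\]
It is attained by selecting a path with any rule $\Gamma$ for which $q^\Gamma$ is a maximizer, and running BV on that path with draft distribution $q^\Gamma$.
\end{theorem}

Independence of the drafts is used only to evaluate $H$ in \eqref{eq:hit}. With $H$ on the right-hand sides of the constraints, both theorems therefore hold for any joint distribution of the drafts, including sampling without replacement and drafting from several models.

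\section{Conclusion}

We proved the multi-path LP from one case split, one balance equation and one exchange of probability between two paths. The same steps explain why BV is optimal: it is the backward scan for the largest admissible budgets. The scan is explicit, but the selection rule is obtained as a minimizer and may depend on both models in full. Our proof thus does not make optimal multi-path verification efficient.

\section*{Impact Statement}

This work simplifies the proofs of known theorems on exact sampling. We do not foresee societal effects beyond those of speculative decoding itself.

\newpage
\appendix

\section{Proof of the Multi-Path LP}
\label{app:multi}

We prove the three lemmas, and then Theorem~\ref{thm:multi}.

\begin{proof}[Proof of Lemma~\ref{lem:budget} (budget identity)]
The extended word $Z$ can begin with $u$ in two disjoint ways. Either $u\prec W$, or $W$ is some $v\preceq u$ and the target model supplies the rest of $u$. Hence
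\begin{equation}
\Prob(u\preceq Z)=\Prob(u\prec W)+\sum_{v\preceq u}\Prob(W=v)\frac{p(u)}{p(v)}=p(u)+\Big[\Prob(u\prec W)-D_\Phi(u)p(u)\Big].
\label{eq:split}
\end{equation}
Target-matching says that the bracket vanishes for all $u$, or equivalently for all $u$ of length $L+1$. At that length, $\Prob(u\prec W)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan} (scan)]
Since $\sum_x p(ux)=p(u)$, the total weight of the moves at $u$ is
\[
t(u)=r(u)-\sum_x D(ux)p(ux)=\begin{cases}r(u),&|u|=L,\\ \sum_x e(ux),&|u|<L.\end{cases}
\]
We claim that the scan visits $u$ with probability $t(u)$, and so makes each move at $u$ with probability equal to its weight. For $|u|=L$, this holds because the draft has distribution $r$. A shorter word $u$ is visited exactly when the scan erases at one of the words $ux$. These events are disjoint, and by downward induction they have probabilities $e(ux)$. This proves the claim.

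Thus $\Prob(W=ux)=(D(u)-D(ux))p(ux)$, and the budgets are $D$ by \eqref{eq:law}. They vanish on $\V^{L+1}$, so Lemma~\ref{lem:budget} gives target-matching. Prefix-matching holds by construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select} (selection)]
A rule consists of one probability vector for each $K$-tuple of paths. So the rules form a compact set, on which $q^\Gamma$ is linear. Choose $\Gamma$ to minimize
\[
J(\Gamma)=\sum_{u\in\V^{\le L}}\big(m(u)-q^\Gamma(u)\big)_+^2.
\]
Call $u$ \emph{deficient} if $q^\Gamma(u)<m(u)$, and suppose that some word is deficient. Let $T$ be the antichain of deficient words with no deficient proper prefix. A path meets $T$ exactly when it has a deficient prefix, and
\[
\Prob(\text{the selected path meets }T)=\sum_{u\in T}q^\Gamma(u)<\sum_{u\in T}m(u)\le\Prob(\text{some draft meets }T).
\]
Hence there are a path $z$ that meets $T$ and a path $y$ that does not, such that with positive probability $z$ is drafted and $y$ is selected. On this event, toss a coin to select $z$ instead, so that the switch has total probability $\varepsilon>0$.

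Only the $L$ nonempty prefixes of $y$ can lose probability. None of them was deficient, so each adds at most $\varepsilon^2$ to $J$. The prefix of $z$ in $T$ is not a prefix of $y$, so its deficit falls from some $\delta>0$ to $\delta-\varepsilon$. Therefore $J$ changes by at most $(L+1)\varepsilon^2-2\delta\varepsilon$. This is negative for small $\varepsilon$, contradicting the choice of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
(i)$\Rightarrow$(ii). The chain constraints follow from \eqref{eq:law} and Lemma~\ref{lem:budget}. For an antichain $T$, the events $\{u\prec W\}$ with $u\in T$ are disjoint, and by prefix-matching each implies that some draft meets $T$. Their probabilities are $D(u)p(u)$ by Lemma~\ref{lem:budget}, so these sum to at most $H(T)$.

(ii)$\Rightarrow$(iii). Apply Lemma~\ref{lem:select} to $m=Dp$.

(iii)$\Rightarrow$(i). Select a draft with $\Gamma$, and apply Lemma~\ref{lem:scan} to it with $r=q^\Gamma$.

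The word $W$ has exactly $|W|$ proper prefixes, so a valid algorithm has $\mathbb{E}|W|=\sum_u\Prob(u\prec W)=\sum_u D(u)p(u)$. For the last assertion, feasible budgets vanish on $\V^{L+1}$, which gives target-matching by Lemma~\ref{lem:budget}. The converse is (i)$\Rightarrow$(ii).
\end{proof}

\paragraph{Targets with zeros.} If $p$ has zeros, set every budget at a word with $p(u)=0$ equal to zero, in Definition~\ref{def:budgets}, in \eqref{eq:chain} and in $D_r$. Equations \eqref{eq:law} and \eqref{eq:split} still hold at words of positive target probability. This suffices for Lemma~\ref{lem:budget}: if $\Prob(Z=u)=p(u)$ at all such words of length $L+1$, then $Z$ has distribution $p$, because these probabilities sum to one. In that case $\Prob(u\preceq W)=0$ whenever $p(u)=0$, so at the remaining words both \eqref{eq:law} and the budget identity read $0=0$. The identity also gives $D_\Phi\ge0$, which is the chain constraint at those words. The other arguments are unchanged.

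\section{Proof of the Single-Path LP and Block Verification Optimality}
\label{app:single}

Here we prove Theorem~\ref{thm:single}.

\begin{proof}
Take $K=1$ and $q=r$ in Theorem~\ref{thm:multi}. There is only one selection rule, so the equivalence of (i) and (iii), with the formula for the efficiency, is the first assertion. The function $D_r$ satisfies \eqref{eq:chain} and $D_rp\le r$. Any $D$ with these properties has $D(u)\le D(v)\le r(v)/p(v)$ whenever $v\preceq u\in\V^{\le L}$. Hence $D\le D_r$, and $D_r$ maximizes the block efficiency.

It remains to identify the scan for $D_r$. For $|u|<L$, the definition of $D_r$ gives
\[
D_r(ux)p(ux)=\min\big\{r(ux),\ D_r(u)p(u)\,p(x\mid u)\big\}.
\]
The product $wr$ from Section~\ref{sec:bv} obeys the same recursion and also starts at one, so $D_rp=wr$ wherever $r>0$. At a prefix $u$ of the draft, the weight of returning $ux$ is therefore $r(u)b_u(x)$, and the weight of erasing is $r(u)(1-w(u))$. On reaching $u$, the scan thus stops with probability $B_u/(B_u+1-w(u))$, and then draws its last token in proportion to $b_u$. This is BV, with the tests performed from the longest prefix to the shortest. The denominator vanishes only when the total weight $t(u)$ does, and such a word is reached with probability zero.
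\end{proof}

\section{Proof of the Optimal Multi-Path Algorithm Description}
\label{app:opt}

Finally, we prove Theorem~\ref{thm:opt}.

\begin{proof}
The selected path can meet an antichain only if some draft does. So $q^\Gamma$ satisfies the inequality in \eqref{eq:border} for every antichain, including every $S\subseteq\V^L$. Conversely, suppose that $r$ satisfies \eqref{eq:border}. Let $m=r$ on $\V^L$ and $m=0$ on shorter words. For every antichain $T$,
\[
\sum_{u\in T}m(u)\le H(T\cap\V^L)\le H(T).
\]
Lemma~\ref{lem:select} gives a rule with $q^\Gamma\ge r$ on $\V^L$. Both sides sum to one, so they are equal.

By the definition of $D_r$, we have $F(r)=\sum_u D_r(u)p(u)$. If $\Phi$ is valid, Theorem~\ref{thm:multi} gives a rule with $D_\Phi p\le q^\Gamma$. Then $D_\Phi\le D_{q^\Gamma}$ by Theorem~\ref{thm:single}, so the block efficiency of $\Phi$ is at most $F(q^\Gamma)$. By the same theorem, any rule $\Gamma$ followed by BV is valid and has block efficiency exactly $F(q^\Gamma)$. The maximum is attained because $F$ is continuous and the distributions satisfying \eqref{eq:border} form a nonempty compact set.
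\end{proof}

\end{document}
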